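# Error Bounds for Approximations of Arbitrary Order of Eigenvalues and Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $\ell$ consecutive eigenvalues of a real symmetric matrix, at distance $2r>0$ from the rest of the spectrum. For each $k\ge1$, we approximate their values after a symmetric perturbation $\Delta$ by the eigenvalues of an $\ell\times\ell$ symmetric matrix polynomial of degree at most $k$ in $\Delta$. We prove that, for every $\Delta$, the error is at most $C\|\Delta\|^{k+1}/(kr^k)$, where $C$ is an absolute constant. When the $\ell$ eigenvalues coincide, no such polynomial admits a bound of this form, valid for all $\Delta$, that is smaller by more than an absolute factor. We also find the exact worst-case error for $k=1$ and, when the $\ell$ eigenvalues coincide, for $k=2$. Bounds for singular values follow.

**Key words.** Error bound, multiple eigenvalue, eigenvalue cluster, higher-order approximation, matrix sign function

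## 1 Introduction

Multiple and nearly multiple eigenvalues are common in eigenvalue optimization, because optimization tends to push eigenvalues together [9]. Near such a matrix $X$, a Taylor polynomial is a poor model for the $m$th largest eigenvalue $\lambda_m(X+\Delta)$. A better model is an eigenvalue of a small matrix that depends polynomially on $\Delta$. We begin with what is known about the accuracy of these models.

Hiriart-Urruty and Ye [5] and Torki [15] computed the first- and second-order directional derivatives of $\lambda_m$. Lu and Pong [11] gave explicit error bounds. Let $2r$ be the distance from $\lambda_m(X)$ to the nearest different eigenvalue, and let $e_{1,m}$ and $e_{2,m}$ be the errors of the linear and quadratic matrix models. Their Theorems 1 and 2 state that

$$|e_{1,m}(\Delta)|\le\frac{4}{r}\|\Delta\|^2,\qquad |e_{2,m}(\Delta)|\le\frac{12}{r^2}\|\Delta\|^3+\frac{16}{r^3}\|\Delta\|^4\qquad\text{if }\|\Delta\|<\frac r2. \tag{1}$$

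Nakatsukasa [12] derived a quadratic remainder from the residual bound of Li and Li [10]. Carlsson [2] obtained cubic remainders with unspecified constants.

For higher orders, Kato [7, Chapter II] showed that the spectral projector is analytic for $\|\Delta\|<r$, and gave geometric remainder estimates for it and for simple eigenvalues. His transformation functions also reduce the problem analytically to one of smaller size. Wahl [16] and Stankewitz and Wahl [13] proved remainder estimates under weighted smallness conditions. A different reduction, the Schrieffer–Wolff transformation, was analyzed by Bravyi, DiVincenzo and Loss [1, Lemma 3.4] within a radius of at most $r/8$, which shrinks as the group of eigenvalues widens. Szabó et al. [14] obtained estimates for it that do not depend on the width, assuming $\|\Delta\|<(\sqrt2-1)r/\pi$.

We extend (1) to every order $k$, to every symmetric $\Delta$, and to any group of consecutive eigenvalues at distance $2r>0$ from the others. The main result, Theorem 1, is

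$$|e_{k,m}(\Delta)|\le\frac{C}{k}\,\frac{\|\Delta\|^{k+1}}{r^k}. \tag{2}$$

The constant $C$ is absolute. In particular, it does not depend on $k$, on the dimension, or on the size, width or internal gaps of the group. Theorem 2 shows that the factor $1/(kr^k)$ is optimal for bounds valid for all $\Delta$: at a simple or multiple eigenvalue, every symmetric polynomial model of the same size and degree needs a constant of at least $2/(e(k+1))$ in place of $C/k$.

We do not evaluate $C$. For the two orders in (1), however, we compute the worst-case errors exactly. In the setting of [11], the two bounds become $\|\Delta\|^2/(2r)$ and $0.337\|\Delta\|^3/r^2$, with no restriction on $\Delta$.

Our models are the Taylor polynomials of Kato's reduction, so the contribution lies in the estimates. The main new step is a differential inequality for Kato's basis under complex multiples of $\Delta$. It controls the mean square of each basis vector up to the boundary of the disc of convergence.

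Section 2 defines the models and collects the tools. Section 3 treats eigenvalues, first for arbitrary order and then for orders one and two. Section 4 treats singular values.

## 2 Notations and technical preliminaries

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $\|\cdot\|$ for the Euclidean and spectral norms, and $\iota$ for the imaginary unit. For a complex matrix, $M^T$ is the transpose, $M^*$ is the conjugate transpose, and $\operatorname{Im}M=(M-M^*)/(2\iota)$. The number of negative eigenvalues of $M\in\mathcal S^n$ is $n_-(M)$. The letter $C$ denotes absolute constants whose values may change from one occurrence to the next.

Let $X=\sum_i\lambda_i(X)u_iu_i^T\in\mathcal S^n$, with orthonormal $u_i$ and nonincreasing eigenvalues. Put $\lambda_0(X)=\infty$ and $\lambda_{n+1}(X)=-\infty$. A *cluster* is a set $\{a,\dots,b\}$ of $\ell<n$ indices such that

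$$g_+:=\lambda_{a-1}(X)-\lambda_a(X)>0,\qquad g_-:=\lambda_b(X)-\lambda_{b+1}(X)>0.$$

Fix a cluster and set $r=\frac12\min\{g_+,g_-\}$. Let $U=(u_a\ \cdots\ u_b)$, let $\widetilde U$ hold the other eigenvectors, and for $\Delta\in\mathcal S^n$ put

$$\Lambda=U^TXU,\qquad D=\widetilde U^TX\widetilde U,\qquad A=U^T\Delta U,\qquad B=\widetilde U^T\Delta U.$$

Starting from $V_0=U$ and $H_0=\Lambda$, define $H_j\in\mathcal S^\ell$ and $V_j\in\mathbb R^{n\times\ell}$ for $j\ge1$ by

$$\begin{gathered}
jH_j=\sum_{i=0}^{j-1}V_i^T\Delta V_{j-1-i},\qquad jU^TV_j=-\sum_{i=1}^{j-1}iV_{j-i}^TV_i,\\
D\widetilde U^TV_j-\widetilde U^TV_j\Lambda=\widetilde U^T\Big(\sum_{i=1}^{j-1}V_iH_{j-i}-\Delta V_{j-1}\Big).
\end{gathered}\tag{3}$$

The last equation is solved entrywise, since $D$ and $\Lambda$ are diagonal with disjoint spectra. Each $H_j=H_j(\Delta)$ is a homogeneous polynomial of degree $j$ in $\Delta$. The error of the $k$th-order approximation is

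$$e_{k,m}(\Delta)=\lambda_m(X+\Delta)-\lambda_{m-a+1}(H_0+H_1+\cdots+H_k),\qquad a\le m\le b.$$

We always have $H_1=A$. If $\Lambda=\lambda I$, then $H_2=-B^T(D-\lambda I)^{-1}B$, so $e_{1,m}$ and $e_{2,m}$ are exactly the errors in (1).

Adding a multiple of $I$ to $X$ leaves the errors unchanged. Multiplying $X$ and $\Delta$ by a positive number multiplies the errors by that number. Replacing $(X,\Delta)$ by $(-X,-\Delta)$ reverses their order and sign, and exchanges $g_+$ and $g_-$.

The first lemma is Weyl's inequality [6].

**Lemma 1.** *If $X,\Delta\in\mathcal S^n$, then $|\lambda_i(X+\Delta)-\lambda_i(X)|\le\|\Delta\|$ for all $i$.*

The second is a form of the Birman–Schwinger principle. It follows from Haynsworth's inertia formula [3], applied to both Schur complements of $\begin{pmatrix}Y&G\\G^T&F\end{pmatrix}$.

**Lemma 2.** *Let $Y\in\mathcal S^n$ be nonsingular, $F\in\mathcal S^d$ positive definite and $G\in\mathbb R^{n\times d}$. Then*
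$$n_-(Y-GF^{-1}G^T)=n_-(Y)+n_-(F-G^TY^{-1}G).$$

We next recall the matrix sign function. Suppose that

$$Y,\Delta\in\mathcal S^n,\qquad Y^2\succeq I,\qquad \|\Delta\|\le1,\qquad T=T(z)=Y+z\Delta,\qquad |z|<1. \tag{4}$$

The Neumann series and the identity $\operatorname{Im}T=(\operatorname{Im}z)\Delta$ give, respectively,

$$\|(T+\iota y I)^{-1}\|\le\begin{cases}(1-|z|)^{-1},& y\in\mathbb R,\\ (|\operatorname{Re}y|-|\operatorname{Im}z|)^{-1},& y\in\mathbb C,\ |\operatorname{Re}y|>|\operatorname{Im}z|.\end{cases}\tag{5}$$

Thus $T$ has no eigenvalue on the imaginary axis. Let $S=S(z)$ be the function $\lambda\mapsto\operatorname{sgn}\operatorname{Re}\lambda$ evaluated at $T$. It is analytic in $z$, satisfies $S^T=S$ and $S^2=I$, and has the representation [4, Chapter 5]

$$S=\frac1\pi\int_0^\infty\big[(T+\iota yI)^{-1}+(T-\iota yI)^{-1}\big]\,dy.$$

**Lemma 3.** *Assume (4). Then*

*(i) $\|S'(z)\|\le|\operatorname{Im}z|(1-|z|)^{-2}+2(1-|z|)^{-1}$;*

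*(ii) if $S(z)w=\pm w$, then $\pm w^*S(0)w\ge0$.*

*Proof.* For (i), differentiate the integral. Use the first bound in (5) for $y\le|\operatorname{Im}z|+1-|z|$, and the second for larger $y$.

For (ii), suppose that $S(z)w=w$. Then $w(t)=e^{-tT}w$ tends to zero as $t\to\infty$. Since $S(0)Y\succeq I$,
$$\frac{d}{dt}\,w(t)^*S(0)w(t)=-2\operatorname{Re}\big(w(t)^*S(0)Tw(t)\big)\le0.$$
Hence $w^*S(0)w\ge0$. For the other sign, replace $T$ by $-T$. ∎

Now suppose that $r=1$ and $\|\Delta\|\le1$. Both matrices
$$Y_1=X-(\lambda_a(X)+1)I,\qquad Y_2=X-(\lambda_b(X)-1)I$$
satisfy (4). Let $S_1,S_2$ be the corresponding sign functions. Then $P=\frac12(S_2-S_1)$ is the spectral projector of $X+z\Delta$ for the strip $\lambda_b(X)-1<\operatorname{Re}\lambda<\lambda_a(X)+1$, and it has rank $\ell$. Following Kato [7, §II.4.2], define analytic functions on the unit disc by

$$V'=P'V,\qquad V(0)=U,\qquad H(z)=V(z)^T(X+z\Delta)V(z).$$

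**Lemma 4.** *Let $r=1$ and $\|\Delta\|\le1$. Then $PV=V$, $V^TV=I$, $H'=V^T\Delta V$ and $H(z)=\sum_{j\ge0}H_jz^j$. For real $z\in(-1,1)$, the matrix $V(z)$ is real and the eigenvalues of $H(z)$ are $\lambda_m(X+z\Delta)$, $a\le m\le b$.*

*Proof.* Differentiating $P^2=P$ gives $PP'=P'(I-P)$. Hence $W=(I-P)V$ solves $W'=-P'W$ with $W(0)=0$. Thus $PV=V$ and $PV'=0$. As $P^T=P$, we get $V^TV'=0$, and so $V^TV=I$.

The columns of $V$ therefore form a basis of the range of $P$, whence $(X+z\Delta)V=VH$. Together with $V^TV'=0$, this yields $H'=V^T\Delta V$. Comparing Taylor coefficients in these three identities gives (3). For real $z$, Lemma 1 identifies the eigenvalues in the strip. ∎

## 3 Error bounds for approximations of eigenvalues

### 3.1 Error bounds for approximations of arbitrary order

We write $z=e^{-s+\iota\theta}$ and $\omega=\operatorname{Im}z$. Lemma 3(i) suffices near the real axis. The first two propositions deal with the region

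$$0<\theta<\pi,\qquad 0<s\le\tfrac12\sin\theta, \tag{6}$$

in which $|z|\ge\frac12$ and $s\le\omega\le1$. The first isolates the most singular part of $S'$.

**Proposition 1.** *Assume (4) and (6). Put $L=T^2/z$, $D_1=Y^2-I$ and $D_2=I-\Delta^2$. Then*

$$-\operatorname{Im}L\succeq\omega(2sI+D_1+D_2). \tag{7}$$

*Moreover, if $Sv=\pm v$, then*

$$\Big\|\pm\frac z2S'v+\frac{\iota\omega}{2}L^{-1}v\Big\|\le\frac{C}{\sqrt{\omega s}}\|v\|. \tag{8}$$

*Proof.* We have $L=Y^2/z+Y\Delta+\Delta Y+z\Delta^2$, so $-\operatorname{Im}L=\omega(e^{2s}Y^2-\Delta^2)$. This gives (7).

Fix $z$ and let $\nu=|z|^{1/2}e^{\iota(\theta/2-\pi/4)}$. Then $\nu^2=-\iota z$ and $\operatorname{Re}\nu\ge\frac12$. By (7), the eigenvalues of $T$ lie in the open set $\{\lambda:\operatorname{Im}(\lambda^2/z)<0\}$. This set consists of the sector $\theta/2-\pi/2<\arg\lambda<\theta/2$ and its negative, so $\operatorname{Re}\lambda$ and $\operatorname{Re}(\lambda/\nu)$ have the same sign on it. Evaluating the corresponding scalar integrals, we obtain

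$$S=\frac{2\nu}\pi\int_0^\infty F_t\,dt,\qquad \frac12T^{-2}S=\frac{2\nu}\pi\int_0^\infty(T^2+\nu^2t^2I)^{-1}F_t\,dt,$$

where $F_t=(T^2+\nu^2t^2I)^{-1}T$. The first formula remains valid near $z$ with $\nu$ held fixed, and we differentiate it in that way. This gives

$$S'-\frac{z^{-1}-z}{2}T^{-2}S=\frac{2\nu}\pi\int_0^\infty E_t\,dt,\qquad E_t=F_t'-(z^{-1}-z)(T^2+\nu^2t^2I)^{-1}F_t. \tag{9}$$

Note that

$$|z^{-1}-z+2\iota\omega|=|z^{-1}-\bar z|\le Cs. \tag{10}$$

We claim that $\|E_t\|\le C/q$, where $q=2\omega s+t^2$.

*Case 1. $t\ge4\omega$.* By (5), the matrices $R_\pm=(T\pm\iota\nu tI)^{-1}$ have norm at most $4/t$. We have $F_t=\frac12(R_++R_-)$ and $(T^2+\nu^2t^2I)^{-1}=R_+R_-$. Also $|z^{-1}-z|\le Ct$ by (10). Hence $\|E_t\|\le C/t^2\le C/q$.

*Case 2. $t<4\omega$.* Here $q\le18\omega^2$. Let $G=(L-\iota t^2I)^{-1}=z(T^2+\nu^2t^2I)^{-1}$. By (7), every vector $g$ satisfies

$$q\|g\|^2+\omega\,g^*(D_1+D_2)g\le|g^*G^{-1}g|. \tag{11}$$

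Thus $\|G\|\le1/q$ and $\|GL\|=\|I+\iota t^2G\|\le2$. Let $f$ be a unit vector. Taking $g=G^*f$ in (11) gives
$$\|GD_i^{1/2}\|\le(\omega q)^{-1/2},\qquad i=1,2.$$
Next take $g=GTf$. Then $\|Tg\|=\|zGLf\|\le2$, and so the right side of (11) is
$$|g^*Tf|\le\|T^*g\|\le2+2\omega\|g\|.$$
Since $q\le18\omega^2$, inequality (11) yields in turn
$$\|GT\|\le C\omega/q,\qquad \|D_i^{1/2}GT\|\le C(\omega/q)^{1/2}.$$
Finally, $(T^2)'=L-z^{-1}D_1-zD_2-(z^{-1}-z)I$, so
$$E_t=z^{-1}G\Delta-z^{-2}G\,(L-z^{-1}D_1-zD_2)\,GT.$$
The preceding estimates bound each term by $C/q$. This proves the claim.

Integrating in (9) now gives
$$\Big\|zS'-\tfrac12(z^{-1}-z)L^{-1}S\Big\|\le C(\omega s)^{-1/2}.$$
Apply this to $v$. Then (8) follows from (10), since $\|L^{-1}\|\le1/(2\omega s)$ and $1/\omega\le(\omega s)^{-1/2}$. ∎

The next proposition is the differential inequality mentioned in the introduction. What matters about its coefficient $12/5$ is that it exceeds $2$.

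**Proposition 2.** *Let $r=1$, $\|\Delta\|\le1$, $x\in\mathbb R^\ell$ and $v=V(z)x$. In the region (6),*

$$\frac{12}{5}\,s\,\|zv'\|^2\le\operatorname{Re}(v^*zv')+\frac{C}{\sqrt{\omega s}}\|v\|^2. \tag{12}$$

*Proof.* For a vector $w$, let $w^+,w^0,w^-$ be its components in the spans of the $u_i$ with $i<a$, $a\le i\le b$ and $i>b$, respectively.

We have $S_1v=-v$ and $S_2v=v$. Also $zv'=w_1+w_2$, where
$$w_1=-\frac z2S_1'v,\qquad w_2=\frac z2S_2'v.$$
Since $S_iS_i'=-S_i'S_i$, we get $S_1w_1=w_1$ and $S_2w_2=-w_2$. Lemma 3(ii) then gives $\|w_1^0\|\le\|w_1^+\|$ and $\|w_2^0\|\le\|w_2^-\|$.

Define a norm on pairs of vectors by
$$N(p_1,p_2)^2=\|p_1\|^2+\|p_2\|^2+8\|p_1^-\|^2+8\|p_2^+\|^2.$$
The last two inequalities and the Cauchy–Schwarz inequality imply

$$\begin{aligned}
N(w_1,w_2)^2&\ge\big(\tfrac34\|w_1^+\|^2+9\|w_2^+\|^2\big)+\tfrac54\big(\|w_1^0\|^2+\|w_2^0\|^2\big)+\big(9\|w_1^-\|^2+\tfrac34\|w_2^-\|^2\big)\\
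&\ge\tfrac58\|w_1+w_2\|^2.
\end{aligned}\tag{13}$$

Let $L_i=(Y_i+z\Delta)^2/z$ and $p_i=-\frac{\iota\omega}2L_i^{-1}v$. By (7),
$$\operatorname{Re}(v^*p_i)=-\frac2\omega\operatorname{Im}(p_i^*L_ip_i)\ge4s\|p_i\|^2+2p_i^*(Y_i^2-I)p_i.$$
The matrix $Y_1^2-I$ is at least $8I$ on the span of the $u_i$ with $i>b$. The same holds for $Y_2^2-I$ on the span of the $u_i$ with $i<a$. As $s\le\frac12$, we obtain

$$\operatorname{Re}\big(v^*(p_1+p_2)\big)\ge4s\,N(p_1,p_2)^2. \tag{14}$$

By (8), $\|w_i-p_i\|\le C(\omega s)^{-1/2}\|v\|$. Hence (13) gives
$$N(p_1,p_2)^2\ge\frac{24}{25}N(w_1,w_2)^2-\frac{C}{\omega s}\|v\|^2\ge\frac35\|zv'\|^2-\frac{C}{\omega s}\|v\|^2.$$
Insert this in (14). Replacing $p_1+p_2$ by $zv'$ on the left of (14) costs at most $C(\omega s)^{-1/2}\|v\|^2$. Since $1/\omega\le(\omega s)^{-1/2}$, we arrive at (12). ∎

**Proposition 3.** *There is an absolute constant $C_0$ such that, if $r=1$ and $\|\Delta\|\le1$, the sums $\Sigma_k=\sum_{j=1}^kjH_j$ satisfy $\|\Sigma_k\|\le C_0$ for all $k\ge1$.*

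*Proof.* Fix a real unit vector $x$ and put $v=Vx$.

*Step 1: points near the real axis.* If $s\le\frac12$ and $|\theta|\le20s$, Lemma 3(i) gives $\|P'\|\le C/s$. Also $\|v\|=1$ when $\theta=0$. Gronwall's inequality for $v'=P'v$ along the circle $|z|=e^{-s}$ yields

$$\|v\|\le C,\qquad \|v'\|\le C/s\qquad(0<s\le\tfrac12,\ |\theta|\le20s). \tag{15}$$

*Step 2: mean squares on arcs.* Let $0<\delta\le\pi/4$ and $s_0=\delta/8$. On $[\delta/2,5\delta/2]$, define
$$\chi(\theta)=\sin^2\frac{\pi(\theta-\delta/2)}{2\delta}.$$
Both $\chi$ and $\chi'$ vanish at the endpoints, $\chi''\ge-\pi^2\chi/\delta^2$, and $\chi\ge\frac12$ on $[\delta,2\delta]$. For $0<s\le s_0$, put
$$M(s)=\frac1\delta\int_{\delta/2}^{5\delta/2}\chi\|v\|^2\,d\theta,\qquad J(s)=\frac4\delta\int_{\delta/2}^{5\delta/2}\chi\|zv'\|^2\,d\theta.$$
Since $v$ is analytic,
$$\partial_s\|v\|^2=-2\operatorname{Re}(v^*zv'),\qquad (\partial_s^2+\partial_\theta^2)\|v\|^2=4\|zv'\|^2.$$
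Two integrations by parts give $M''\le J+\pi^2M/\delta^2$.

On the interval of integration $\sin\theta\ge\delta/4$, so (6) holds and $\omega\ge\delta/8$. Proposition 2 therefore gives

$$sJ\le-\tfrac56M'+C(\delta s)^{-1/2}M. \tag{16}$$

Combining the last two inequalities, we find
$$\big(s^{5/6}M'\big)'\le C\delta^{-1/2}s^{-2/3}M.$$
By (15), $M(s_0)\le C$ and $|M'(s_0)|\le C/\delta$. Let $\overline M(s)=1+\max_{[s,s_0]}M$. Integrating twice over $[s,s_0]$ gives
$$-M'(s)\le C\delta^{-1/6}s^{-5/6}\,\overline M(s),\qquad \overline M(s)\le C+C\delta^{-1/6}\int_s^{s_0}t^{-5/6}\,\overline M(t)\,dt.$$
The kernel $\delta^{-1/6}t^{-5/6}$ has integral at most $6$ over $(0,s_0)$. Hence $\overline M\le C$ by Gronwall's inequality, and (16) gives $J\le C\delta^{-1/6}s^{-11/6}$. We have shown that

$$\int_\delta^{2\delta}\|v\|^2d\theta\le C\delta,\qquad \int_\delta^{2\delta}\|v'\|^2d\theta\le C\delta^{5/6}s^{-11/6}\qquad(8s\le\delta\le\pi/4). \tag{17}$$

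*Step 3: the coefficients.* By Lemma 4,
$$\sum_{k\ge1}(x^T\Sigma_kx)z^k=\frac{z}{1-z}\,v^T\Delta v.$$
Differentiate, and apply Cauchy's estimate on the circle $s=1/(2k)$. This gives

$$k\,|x^T\Sigma_kx|\le C\int_{-\pi}^{\pi}\left(\frac{\|v\|^2}{|1-z|^2}+\frac{\|v\|\,\|v'\|}{|1-z|}\right)d\theta. \tag{18}$$

For $0\le\theta\le\pi/2$, we have $|1-z|\ge(s+\theta)/C$. Cover this range by $[0,16s]$ and the intervals $[\delta,2\delta]$ with $\delta=2^{-j}\pi/4\ge8s$, $j\ge0$. By (15), the first part contributes at most $C/s$. By (17) and the Cauchy–Schwarz inequality, $[\delta,2\delta]$ contributes at most
$$\frac C\delta+\frac Cs\Big(\frac s\delta\Big)^{1/12}.$$
These contributions sum to at most $C/s$.

The other three quadrants obey the same bound. Indeed, $v(\bar z)=\overline{v(z)}$, the substitution $z\mapsto-z$ amounts to replacing $\Delta$ by $-\Delta$, and $|1-z|\ge|1+z|$ when $\operatorname{Re}z\le0$.

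The right side of (18) is thus at most $Ck$. Since $\Sigma_k$ is real symmetric and $x$ was arbitrary, the proposition follows. ∎

The main theorem follows by summation by parts.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $X,\Delta\in\mathcal S^n$, every cluster $\{a,\dots,b\}$ of $X$ and every $k\ge1$,*
$$|e_{k,m}(\Delta)|\le\frac Ck\,\frac{\|\Delta\|^{k+1}}{r^k},\qquad a\le m\le b.$$

*Proof.* Scale so that $r=1$. We fix $\Delta$ with $\|\Delta\|=1$ and estimate $e_{k,m}(t\Delta)$ for $t\ge0$.

Let $t<1$. The numbers $c_j=t^j/j$ decrease to zero, and
$$\sum_{j>k}H_jt^j=-c_{k+1}\Sigma_k+\sum_{j>k}(c_j-c_{j+1})\Sigma_j.$$
Proposition 3 and Lemmas 1 and 4 give
$$|e_{k,m}(t\Delta)|\le\frac{2C_0\,t^{k+1}}{k+1}.$$
By continuity, this also holds at $t=1$.

Let $t>1$. The numbers $d_j=(t^j-1)/j=\int_1^ty^{j-1}dy$ increase with $j$. Summation by parts gives
$$\Big\|\sum_{j=1}^kH_j(t^j-1)\Big\|=\Big\|\sum_{j=1}^kd_j\,jH_j\Big\|\le2C_0d_k.$$
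Compare both the eigenvalue and its approximation with their values at $t=1$. Since $t-1\le d_k$, Lemma 1 yields
$$|e_{k,m}(t\Delta)|\le\frac{2C_0}{k+1}+(1+2C_0)\frac{t^k-1}{k}\le(1+2C_0)\frac{t^{k+1}}k.\qquad∎$$

The next theorem shows that no other polynomial model improves the dependence on $k$ and $r$.

**Theorem 2.** *Fix $X$, a cluster and $k\ge1$. Let $G:\mathcal S^n\to\mathcal S^\ell$ be a polynomial map of degree at most $k$ such that*
$$|\lambda_m(X+\Delta)-\lambda_{m-a+1}(G(\Delta))|\le c\,\frac{\|\Delta\|^{k+1}}{r^k}$$
*for $a\le m\le b$ and $\|\Delta\|\le2r$. Then $c\ge2/(e\ell(k+1))$. If $\lambda_a(X)=\lambda_b(X)$, then $c\ge2/(e(k+1))$.*

*Proof.* By scaling and symmetry, assume $r=1$ and $g_-=2$. Take $\Delta=2u_{b+1}u_{b+1}^T-I$.

For $0\le t\le1$, the eigenvalues of $X+t\Delta$ with indices in the cluster are $\lambda_m(X)-t$. For $1\le t\le2$ they are the same numbers, except that one copy of $\lambda_b(X)-t$ is increased by $2(t-1)$.

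The polynomial $\operatorname{tr}\big(G(t\Delta)-\Lambda+tI\big)$ has degree at most $k$ and is $O(t^{k+1})$ as $t\downarrow0$. It therefore vanishes identically. Consequently, for $1\le t\le2$, some error is at least $2(t-1)/\ell$.

If $\lambda_a(X)=\lambda_b(X)$, then the symmetric matrix $G(t\Delta)-\Lambda+tI$ is itself $O(t^{k+1})$, so it vanishes. In that case some error equals $2(t-1)$.

Now take $t=1+1/k$, for which $2(t-1)/t^{k+1}\ge2/(e(k+1))$. ∎

This proof uses a perturbation of norm slightly larger than $r$. We do not claim that $1/k$ is the optimal factor when $\Delta$ is confined to a smaller ball.

### 3.2 Exact error bounds for first- and second-order approximations

For $\varepsilon>0$, let
$$\varphi(\varepsilon,g)=\max_{0\le t\le1}(2\varepsilon t-gt^2),\qquad \varphi(\varepsilon,\infty)=0.$$
Thus $\varphi(\varepsilon,g)\le\varepsilon^2/g$, with equality when $\varepsilon\le g$. The next proof uses the standard estimate for the change of a Rayleigh quotient in terms of an angle (see [8]).

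**Theorem 3.** *For any cluster and $\|\Delta\|\le\varepsilon$,*
$$-\varphi(\varepsilon,g_+)\le e_{1,m}(\Delta)\le\varphi(\varepsilon,g_-),\qquad a\le m\le b.$$
*For every $X$ and $\varepsilon>0$, the upper bound is attained with $m=b$, and the lower bound with $m=a$.*

*Proof.* By symmetry, it suffices to treat the upper bound. If $b=n$, it follows from interlacing and is attained at $\Delta=0$. Assume $b<n$.

The range of $U$ contains a subspace $\mathcal L$ of dimension $b-m+1$ whose unit vectors $x$ satisfy $x^T(X+\Delta)x\le\lambda_{m-a+1}(\Lambda+A)$. By the Courant–Fischer theorem, $\mathcal L\oplus\operatorname{span}\{u_i:i>b\}$ contains a unit vector $v$ with $v^T(X+\Delta)v\ge\lambda_m(X+\Delta)$.

Write $v=\sqrt{1-t^2}\,x+ty$, with $0\le t\le1$ and unit vectors $x,y$ in the two summands. Apart from zeros, $vv^T-xx^T$ has the eigenvalues $\pm t$. Hence
$$e_{1,m}(\Delta)\le\operatorname{tr}\big((X+\Delta)(vv^T-xx^T)\big)\le-g_-t^2+2\varepsilon t.$$

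For equality, take $x=u_b$, $y=u_{b+1}$ and the maximizing $t$. Let $w$ be a unit eigenvector of $vv^T-xx^T$ for $-t$, and put $\Delta=\varepsilon(I-2ww^T)$. The trace above then equals $\varphi(\varepsilon,g_-)$. The trial space $\operatorname{span}\{u_1,\dots,u_{b-1},v\}$ gives $\lambda_b(X+\Delta)\ge v^T(X+\Delta)v$, while $\lambda_\ell(\Lambda+A)\le x^T(X+\Delta)x$. ∎

For the second order, set $\alpha=1/g_+$ and $\beta=1/g_-$, with $1/\infty=0$. Define

$$\begin{gathered}
\Omega=\{(t,\tau,\xi):\ t,\tau\ge0,\ t+\tau=2\varepsilon,\ \beta t\le1,\ -\alpha\le\xi\le\beta,\ 1+\tau\xi\ge0\},\\
\Phi(t,\tau,\xi)=t\tau\big[t(1+\tau\xi)\big(\alpha\beta+(\beta-\alpha)\xi\big)-\tau\xi^2\big],\qquad \psi(\varepsilon;\alpha,\beta)=\max_\Omega\Phi.
\end{gathered}$$

**Theorem 4.** *Suppose that $\lambda_a(X)=\lambda_b(X)$. For $\|\Delta\|\le\varepsilon$,*
$$-\psi(\varepsilon;\beta,\alpha)\le e_{2,m}(\Delta)\le\psi(\varepsilon;\alpha,\beta),\qquad a\le m\le b.$$
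*For every such $X$ and every $\varepsilon>0$, the upper bound is attained with $m=b$, and the lower bound with $m=a$.*

*Proof.* Shift $X$ so that $\Lambda=0$. Again we need only treat the upper bound. If $t+\tau=2\varepsilon$ and $q=t(1+\tau\xi)$, direct expansion gives

$$2\varepsilon-q=\tau(1-t\xi),\qquad \Phi=q-t+\Theta,\qquad \Theta:=q\tau\big[t\big(\alpha\beta+(\beta-\alpha)\xi\big)-\xi\big]. \tag{19}$$

*The inequality.* By continuity, assume $\|\Delta\|<\varepsilon$. Put
$$F=\varepsilon I-\Delta,\qquad \mu=\lambda_m(X+\Delta),\qquad t=\min\{\varepsilon-\mu,1/\beta\},\qquad \tau=2\varepsilon-t.$$
Then $0\prec F\prec2\varepsilon I$ and $t,\tau>0$. Let $\mathcal L$ be spanned by orthonormal eigenvectors for the $b-m+1$ smallest eigenvalues of $A-B^TD^{-1}B$. For a unit vector $x\in\mathcal L$, set $q=\varepsilon-x^TAx>0$ and $h=x^TB^TD^{-1}Bx$. Then

$$e_{2,m}(\Delta)\le q-t+h,\qquad \|Bx\|^2\le q(2\varepsilon-q),\qquad -\beta\|Bx\|^2\le h\le\alpha\|Bx\|^2, \tag{20}$$

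where the second inequality comes from $F^2\preceq2\varepsilon F$. We claim that $x$ can be chosen so that

$$h\le\alpha\beta t\|Bx\|^2+(1+\alpha t)(1-\beta t)\,q\,(1-q/t). \tag{21}$$

If $\beta t=1$, this is contained in (20). Otherwise $Y=X+tI$ is nonsingular with $n_-(Y)=n-b$, and $Y-F=X+\Delta-\mu I$ has at most $n-m$ negative eigenvalues. Lemma 2 with $G=F$ gives $n_-(F-FY^{-1}F)\le b-m$. Hence some unit $x\in\mathcal L$ satisfies $(Ux)^TFY^{-1}FUx\le q$, and therefore
$$q^2/t+(Bx)^T(D+tI)^{-1}Bx\le q.$$
Each eigenvalue $\sigma$ of $D^{-1}$ lies in $[-\beta,\alpha]$, so
$$(1+\alpha t)(1-\beta t)\frac{\sigma}{1+t\sigma}-(\sigma-\alpha\beta t)=\frac{t(\alpha-\sigma)(\sigma+\beta)}{1+t\sigma}\ge0.$$
These two inequalities prove (21).

Define $\xi$ by $q=t(1+\tau\xi)$. Inserting the bound on $\|Bx\|^2$ in (21) gives $h\le\Theta$, so $e_{2,m}(\Delta)\le\Phi(t,\tau,\xi)$. Combining (21) with the lower bound on $h$ and the bound on $\|Bx\|^2$ gives $(1-\beta t)\xi\le\beta(1-t\xi)$, that is, $\xi\le\beta$. If $\xi\ge-\alpha$, then $(t,\tau,\xi)\in\Omega$ and we are done.

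If $\xi<-\alpha$, then $0<q<t(1-\alpha\tau)$. Choose $t'\in(0,t)$ with $q=t'(1-\alpha\tau')$, where $\tau'=2\varepsilon-t'$. At the point $(t',\tau',-\alpha)\in\Omega$, we have $\Theta=\alpha q(2\varepsilon-q)\ge h$. Thus $e_{2,m}(\Delta)\le\Phi(t',\tau',-\alpha)$.

*Attainment.* Let $(t,\tau,\xi)\in\Omega$ with $t>0$ and $\beta t<1$. Put $q=t(1+\tau\xi)$ and
$$q_+=\frac{\tau(1+\alpha t)(\beta-\xi)}{\alpha+\beta},\qquad q_-=\frac{\tau(1-\beta t)(\alpha+\xi)}{\alpha+\beta}.$$
These numbers are nonnegative and satisfy
$$q+q_++q_-=2\varepsilon,\qquad \frac qt+\frac{\alpha q_+}{1+\alpha t}-\frac{\beta q_-}{1-\beta t}=1,\qquad q(\alpha q_+-\beta q_-)=\Theta.$$
Let $w=\sqrt q\,u_b+\sqrt{q_+}\,u_{a-1}+\sqrt{q_-}\,u_{b+1}$, omitting a term if its eigenvector does not exist. Put $\Delta=\varepsilon I-ww^T$.

The first identity gives $\|\Delta\|\le\varepsilon$. The second says that $w^T(X+tI)^{-1}w=1$. By Lemma 2, $n_-(X+tI-ww^T)=n-b$, so $\lambda_b(X+\Delta)\ge\varepsilon-t$. By the third identity, the last diagonal entry of $A-B^TD^{-1}B$ is $\varepsilon-q-\Theta$. Hence $e_{2,b}(\Delta)\ge\Phi(t,\tau,\xi)$.

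The points considered are dense in $\Omega$, and the ball $\|\Delta\|\le\varepsilon$ is compact. The value $\psi(\varepsilon;\alpha,\beta)$ is therefore attained. ∎

We can now replace (1) by bounds with the best constants.

**Corollary 1.** *For any cluster, $a\le m\le b$ and $\Delta\in\mathcal S^n$, we have $|e_{1,m}(\Delta)|\le\|\Delta\|^2/(2r)$. If $\lambda_a(X)=\lambda_b(X)$, then also*
$$|e_{2,m}(\Delta)|\le\kappa\,\frac{\|\Delta\|^3}{r^2},\qquad \kappa=\frac{35+13\sqrt{13}}{243}=0.3369\ldots$$
*Both constants are attained at the middle eigenvalue of $\operatorname{Diag}(1,0,-1)$.*

*Proof.* The assertions about $e_{1,m}$ follow from Theorem 3.

The proof of the inequality in Theorem 4 uses only $\alpha\ge1/g_+$ and $\beta\ge1/g_-$. After scaling to $2r=1$, we may thus take $\alpha=\beta=1$. Then $\Phi\le t^2\tau(1+t\tau/4)$, with equality at $\xi=t/2$. For $0<t\le1$ and $y=\tau/t$, it follows that
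$$\frac{\Phi}{\varepsilon^3}\le\frac{2y(4+y)}{(1+y)^3},$$
with equality at $t=1$, $\xi=\frac12$. The right side has its maximum $4\kappa$ at $y=\sqrt{13}-3$. When $g_+=g_-$, Theorem 4 shows that this value is attained. ∎

**Remark.** The second-order proof in [11] rests on its Proposition 2, which does not hold as stated. For $X=\operatorname{Diag}(0,-1)$, $m=1$ and $\Delta=t\begin{pmatrix}1&1\\1&0\end{pmatrix}$, the matrix estimated there by $O(t^3)$ has the off-diagonal entry $t^2+O(t^3)$. Corollary 1 shows that the conclusion (1) is nevertheless correct.

## 4 Error bounds for approximations of singular values

Let $Z,E\in\mathbb R^{p\times q}$. As in [11], we pass to the Jordan–Wielandt matrices
$$X=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},\qquad \Delta=\begin{pmatrix}0&E\\E^T&0\end{pmatrix}.$$
The eigenvalues of $X$ are the numbers $\pm\sigma_i(Z)$ together with $|p-q|$ zeros, where $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$ are the singular values. Fix a cluster $\{a,\dots,b\}$ of this $X$, and define $r$ and $H_j$ as in Section 2. For $a\le m\le\min\{b,p,q\}$, put
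$$\sigma_m^{(k)}=\lambda_{m-a+1}(H_0+\cdots+H_k).$$

**Theorem 5.** *For every $E\in\mathbb R^{p\times q}$ and every such $m$:*

*(i) $|\sigma_m(Z+E)-\sigma_m^{(k)}|\le C\|E\|^{k+1}/(kr^k)$ for all $k\ge1$, with $C$ as in Theorem 1;*

*(ii) $|\sigma_m(Z+E)-\sigma_m^{(1)}|\le\|E\|^2/(2r)$;*

*(iii) if $\lambda_a(X)=\lambda_b(X)$, then $|\sigma_m(Z+E)-\sigma_m^{(2)}|\le\kappa\|E\|^3/r^2$.*

*As bounds for all $Z$ and $E$, (ii) and (iii) have the best constants, and $C/k$ in (i) cannot be replaced by a number below $2/(e(k+1))$.*

*Proof.* We have $\lambda_m(X+\Delta)=\sigma_m(Z+E)$ and $\|\Delta\|=\|E\|$. Thus (i)–(iii) follow from Theorem 1 and Corollary 1.

For the last assertion, let $X_0=\operatorname{Diag}(1,0,-1)$, $E\in\mathcal S^3$ and $Z=X_0+\rho I$ with $\rho>\|E\|+2$. A single orthogonal similarity takes $X$ to $Z\oplus(-Z)$ and $\Delta$ to $E\oplus(-E)$. For the cluster $\{2\}$, the recursion (3) stays in the first summand. Since $Z$ and $Z+E$ are positive definite, the errors and $r$ coincide with those of the eigenvalue problem for $(X_0,E)$. Corollary 1 and Theorem 2 now apply. ∎
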